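# Counting Normalized Equilibria of Hypomonotone Games in Banach Spaces: A Sharp Average Bound and Generic Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study jointly convex generalized Nash equilibrium problems on weakly compact convex sets in Banach spaces, with a Gaussian linear perturbation of the costs. The Nikaido-Isoda function is assumed to be weakly lower semicontinuous in its first argument, and to violate monotonicity by at most a multiple of the covariance form of the perturbation. We prove that the expected number of normalized equilibria is at most the Wills functional of a linear image of the feasible set. This bound cannot be improved for any convex body. Almost surely, the number of equilibria is odd and the gap function grows quadratically. These results need no smoothness of the constraints, no constraint qualification and no Tikhonov term. For self-adjoint linear problems with compact negative part, the hypothesis is a trace class condition, which is also necessary for generic finiteness on all bounded closed convex sets. Under a Slater condition, we deduce almost sure convergence rates of the multiplier-penalty method for nonmonotone elliptic control games with state constraints.

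## 1 Introduction

Let $X=X_1\times\dots\times X_N$ be a product of real Banach spaces, and let $\mathcal F\subseteq X$ be nonempty, convex and weakly compact. We are concerned with the jointly convex generalized Nash equilibrium problem (GNEP) in which player $\nu$ solves
$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})-\langle b^\nu,x^\nu\rangle\quad\text{s.t.}\quad(x^\nu,x^{-\nu})\in\mathcal F.\tag{1}$$
Here $x^{-\nu}$ collects the rivals' variables, $\theta_\nu$ is convex in $x^\nu$, and $b=(b^1,\dots,b^N)\in X^*$ is a datum. In tracking-type control games, a change of the desired states is a change of $b$.

Kanzow, Karl, Steck and Wachsmuth [12] introduced a multiplier-penalty method for the normalized equilibria of (1). Their theory has two levels. If the Nikaido-Isoda function is weakly lower semicontinuous, weak limit points of the iterates are equilibria. If the game is strongly monotone, the equilibrium is unique and the iterates converge strongly. At the first level, it is left open how many equilibria there are, whether they are isolated, and whether a small residual means a small error. Later work on error bounds, uniqueness and rates assumes second-order conditions [13], large Tikhonov parameters [14] or monotonicity [23].

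We answer these three questions for almost every datum. Let $b$ be Gaussian with covariance form $|Tx|^2$, and suppose that monotonicity fails by at most $L|T(x-y)|^2$. Under Assumptions 2.1 and 2.2, which make this precise, we prove the following.

* The expected number of normalized equilibria is at most
$$W(2L\,T\mathcal F)\le\exp\Big(2L\,\mathbb E\sup_{x\in\mathcal F}\langle b,x\rangle\Big),$$
where the Wills functional $W$ is a weighted sum of intrinsic volumes (Theorem 3.3). The first bound is optimal for every convex body (Theorem 5.1).
* Almost surely, this number is odd, and the gap function bounds the squared distance to the equilibria. Distance is measured by $|T\cdot|$ or, under a stronger form of the hypothesis, by the norm of $X$ (Theorem 4.3).

For the elliptic tracking games of Section 7, the hypotheses hold with arbitrary bounded nonnegative observation weights. With a suitable Gaussian, they hold even without Tikhonov terms.

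Generic finiteness and oddness go back to Debreu [6], Wilson [26] and Harsanyi [10]. Smooth finite-dimensional GNEPs are treated in [7]. In infinite dimensions, the usual tools are Smale's theorem for smooth Fredholm maps [21] and reductions to finitely many Lipschitz equations, as in Shannon and Zame [20]. Such a reduction also yields our qualitative conclusions when the game is strongly monotone up to a term of finite rank. Our hypotheses provide neither smoothness nor such a reduction. They also do not provide the continuous Hilbert-Schmidt derivatives required by the standard Sard theorem on Wiener space [24].

We use an entropy inequality instead. Its proof adapts the argument by which Aishwarya and Li [1] compare entropies under contractions, including the lifting to twice the dimension known from the Kneser-Poulsen problem [2]. The interpretation of $W$ as a coding constant is due to Mourtada [19]. To our knowledge, the bound by the Wills functional is new even in $\mathbb R^n$.

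Section 2 states the assumptions and a fixed point reformulation. Section 3 counts the equilibria, and Section 4 proves their regularity. Section 5 shows that the results are sharp. Sections 6 and 7 treat the multiplier-penalty method and elliptic control games, and Section 8 discusses limitations.

**Notation:** The norm and scalar product of $\ell^2$ and $\mathbb R^n$ are $|\cdot|$ and $(\cdot,\cdot)$. The standard Gaussian measure on $\mathbb R^{\mathbb N}$ is $\gamma$. The projection onto the first $n$ coordinates is $P_n$, and $Q_n=I-P_n$. We write $\mathcal H$ for differential entropy and $D(\cdot\|\cdot)$ for relative entropy; see [5] for their basic properties. The letter $c$ denotes a generic positive constant.

## 2 Preliminaries

### 2.1 Normalized Equilibria

For $b=0$, a point $x\in\mathcal F$ is a *normalized equilibrium* if $\Psi(x,y)\le0$ for all $y\in\mathcal F$, where
$$\Psi(x,y)=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big]\tag{2}$$
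is the Nikaido-Isoda function. For differentiable costs, put $F=(D_{x^\nu}\theta_\nu)_\nu$. Then the same points are obtained from
$$\Psi(x,y)=\langle F(x),x-y\rangle.\tag{3}$$
Either function may be used below. Our first hypothesis contains Assumption 2.2 of [12].

**Assumption 2.1.** *The function $\Psi:\mathcal F\times\mathcal F\to\mathbb R$ vanishes on the diagonal, is concave in $y$, and is weakly lower semicontinuous in $x$.*

Variational inequalities are a special case of (1). For an operator $G$ on a set $\mathcal F_0$, take $\theta_1=\langle G(x^2),x^1\rangle$, $\theta_2=0$ and $\mathcal F=\{(x,x):x\in\mathcal F_0\}$.

### 2.2 Gaussian Data and the Wills Functional

Fix $\varphi_1,\varphi_2,\ldots\in X^*$ such that the Borel linear space
$$E=\Big\{\xi\in\mathbb R^{\mathbb N}: b(\xi):=\sum_i\xi_i\varphi_i\text{ converges in }X^*\Big\}$$
satisfies $\gamma(E)=1$. By the Cameron-Martin theorem, $\ell^2\subseteq E$. By the theorems of Lévy and Fernique, $\sup_n\|b(P_n\xi)\|$ has all exponential moments; see [3] for these facts.

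The operator $Tx=(\langle\varphi_i,x\rangle)_i$ is bounded from $X$ to $\ell^2$, since $|Tx|^2=\mathbb E\langle b,x\rangle^2$. For $\xi\in E$ we write $(\xi,Tx)=\langle b(\xi),x\rangle$ and define
$$\Psi_\xi(x,y)=\Psi(x,y)-(\xi,T(x-y)),\qquad\Gamma_\xi(x)=\sup_{y\in\mathcal F}\Psi_\xi(x,y)\ge0.$$
The zeros of the *gap function* $\Gamma_\xi$ in $\mathcal F$ form the set $\mathcal S(\xi)$ of normalized equilibria of (1) with $b=b(\xi)$.

**Assumption 2.2.** *There are $L>0$ and $\kappa\ge0$ such that*
$$\Psi(x,y)+\Psi(y,x)\ge\kappa\|x-y\|^2-L|T(x-y)|^2\quad\text{for all }x,y\in\mathcal F.$$
*If $\kappa=0$, then $T$ is injective on $\mathcal F$.*

For example, every Lipschitz map $F$ on $\mathbb R^n$ qualifies, with (3) and $T=I$. Both assumptions are in force in Sections 2–4.

Put $M=L\,T\mathcal F$ and $p(\xi)=\sup_{a\in M}|(\xi,a)|$. Then $p(Q_n\xi)\to0$ on $E$ and in $L^2(\gamma)$. Consequently
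$$\sup_{a\in M}|Q_na|^2\le\mathbb E\,p(Q_n\xi)^2\to0,$$
and the weakly compact set $M$ is compact. Its *Wills functional* is
$$W(M)=\mathbb E\exp\sup_{a\in M}\big[(\xi,a)-\tfrac12|a|^2\big].$$
By dominated convergence, $W(tM)$ is finite and continuous in $t$, and $W(tP_nM)\to W(tM)$. For compact convex $M\subseteq\mathbb R^n$ with intrinsic volumes $V_j(M)$, one has [9, 16, 25]
$$W(M)=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\operatorname{dist}(z,M)^2/2}\,dz=\sum_{j=0}^n\frac{V_j(M)}{(2\pi)^{j/2}}\le\exp\Big(\mathbb E\sup_{a\in M}(\xi,a)\Big).\tag{4}$$
The inequality extends to our setting by letting $n\to\infty$.

### 2.3 A Fixed Point Reformulation

We use a version of Minty's parametrization [18].

**Lemma 2.3.** *There is a Borel map $J:E\to M$ such that*
$$(z-z',J(z)-J(z'))\ge|J(z)-J(z')|^2\quad\text{for all }z,z'\in E.\tag{5}$$
*For $\xi\in E$ and $a\in\ell^2$, put $f_\xi(a)=a-J(\xi+2a)$. Then $x\mapsto LTx$ is a bijection from $\mathcal S(\xi)$ onto the zeros of $f_\xi$, and*
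$$|f_\xi(LTx)|^2\le L\,\Gamma_\xi(x)\quad\text{for all }x\in\mathcal F.\tag{6}$$

*Proof.* Let $z=\xi+2LTx$ and $z'=\xi'+2LTx'$. Adding $\Psi_\xi(x,x')$ and $\Psi_{\xi'}(x',x)$ gives
$$\Gamma_\xi(x)+\Gamma_{\xi'}(x')+(z-z',T(x-x'))\ge\kappa\|x-x'\|^2+L|T(x-x')|^2.\tag{7}$$
For fixed $z$, the function $(x,y)\mapsto\Psi_{z-2LTx}(x,y)$ satisfies Assumption 2.1. Ky Fan's inequality [8] therefore yields a point $x(z)\in\mathcal S(z-2LTx(z))$, which is unique by (7).

Set $J(z)=LTx(z)$. Then (5) follows from (7). In particular, $J$ is nonexpansive in the directions of $\ell^2$, and $|J(z)-J(P_nz)|^2\le2p(Q_nz)\to0$. Hence $J$ is Borel.

If $x\in\mathcal S(\xi)$ and $a=LTx$, then $x=x(\xi+2a)$. So $f_\xi(a)=0$, and $a$ determines $x$. Conversely, if $f_\xi(a)=0$, then $x(\xi+2a)$ lies in $\mathcal S(\xi)$ and is mapped to $a$. Finally, (6) follows from (7) with $z'=z$ and $x'=x(z)$. □

## 3 The Number of Normalized Equilibria

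In $\mathbb R^n$, the bound has a short explanation. The map $\Phi=I-2J$ is nonexpansive, the equilibria correspond to the solutions of $\Phi(z)=\xi$, and $|\Phi(z)|\ge\operatorname{dist}(z,2M)$. The area formula and (4) then give $\mathbb E\,\#\mathcal S\le W(2M)$.

This argument does not pass to the limit, since degenerate equilibria can disappear under finite-dimensional approximation. We therefore count in a way that tolerates small errors.

Let $M'$ be $M$ or $2M$, and let $\eta\ge0$. We call an analytic set $\mathcal R\subseteq E\times M'$ an *$\eta$-relation* if
$$(\xi-\xi',a-a')+|a-a'|^2\ge-2\eta\quad\text{for all }(\xi,a),(\xi',a')\in\mathcal R.$$
By (5), the Borel set $\mathcal R_0=\{(\xi,a):f_\xi(a)=0\}$ is a $0$-relation. Projections of analytic sets are universally measurable and admit universally measurable selections [15, Thms. 18.1 and 21.10]. This covers all selections made below.

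**Lemma 3.1.** *Let $(\xi,a)$ be a random element of an $\eta$-relation, where the law of $\xi$ has a bounded density with respect to $\gamma$. Let $\zeta,\zeta'$ be standard Gaussian vectors in $\mathbb R^n$, independent of each other and of $(\xi,a)$. Fix $\delta>0$ and $\varepsilon\ge0$, and put $t_*=1+\sqrt{1+\varepsilon^2}$. Then, as $n\to\infty$,*
$$\mathcal H(P_n(\xi+t_*a)+\delta\zeta)-\mathcal H(P_n\xi+\delta\zeta)\ge I_n-t_*\eta/\delta^2-o(1),$$
*where $I_n=\mathcal H(\varepsilon P_na+\delta\zeta'\mid\xi)-\mathcal H(\delta\zeta')$.*

*Proof.* For $0\le t\le t_*$, put $\beta_t=(\varepsilon^2+2t-t^2)^{1/2}$ and
$$U_t=(P_n(\xi+ta),\,\beta_tP_na)\in\mathbb R^{2n},\qquad Y_t=U_t+\delta(\zeta,\zeta').$$
Let $\varrho_t$ be the density of $Y_t$. It has Gaussian decay and satisfies $|\log\varrho_t(y)|\le c(1+|y|^2)$, uniformly in $t$. Its first derivatives have Gaussian decay locally uniformly in $t\in(0,t_*)$. Thus $\mathcal H(Y_t)$ is continuous on $[0,t_*]$, and we may differentiate under the integral in the interior.

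We have $\nabla\log\varrho_t(Y_t)=\delta^{-2}(\mathbb E[U_t|Y_t]-Y_t)$. Integration by parts and the independence of the noise give
$$\frac d{dt}\mathcal H(Y_t)=-\mathbb E(\nabla\log\varrho_t(Y_t),\dot U_t)=\delta^{-2}\,\mathbb E(U_t-\mathbb E[U_t|Y_t],\dot U_t).$$
Let $(\xi',a')$ be a conditionally independent copy of $(\xi,a)$ given $Y_t$, and let $\Delta$ denote differences between the two copies. The last expectation is a conditional covariance, so it equals $\frac12\mathbb E(\Delta U_t,\Delta\dot U_t)$. Since $\beta_t\dot\beta_t=1-t$,
$$\begin{aligned}\mathbb E(\Delta U_t,\Delta\dot U_t)&=\mathbb E\big[(P_n\Delta\xi,\Delta a)+|P_n\Delta a|^2\big]\\&\ge-2\eta-4\,\mathbb E\,p'(Q_n\xi)-4\sup_{M'}|Q_n\cdot|^2,\end{aligned}$$
where $p'\le2p$ is the analogue of $p$ for $M'$. The right side does not depend on $t$ and tends to $-2\eta$. Hence
$$\mathcal H(Y_{t_*})\ge\mathcal H(Y_0)-t_*\eta/\delta^2-o(1).$$

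Since $\beta_{t_*}=0$, we have $\mathcal H(Y_{t_*})=\mathcal H(P_n(\xi+t_*a)+\delta\zeta)+\mathcal H(\delta\zeta')$. The chain rule and the fact that conditioning reduces entropy give
$$\mathcal H(Y_0)\ge\mathcal H(P_n\xi+\delta\zeta)+\mathcal H(\varepsilon P_na+\delta\zeta'\mid\xi).$$
Combining these relations proves the claim. □

**Lemma 3.2.** *For each $m\in\mathbb N$ there is a function $\omega_m$, with $\omega_m(R)\to0$ as $R\to\infty$, such that the following holds. Let $\mathcal R$ be an $\eta$-relation and $r>0$. Let $q(\xi)$ be the largest number, capped at $m$, of points in the section of $\mathcal R$ at $\xi$ with mutual distances at least $r$. Then, for all $\varepsilon,\delta>0$ and with $\sigma^2=1+\delta^2$,*
$$\int q\,d\gamma\le W(t_*M'/\sigma)\,\exp\big(t_*\eta/\delta^2+\omega_m(\varepsilon r/\delta)\big).$$

*Proof.* We may assume $\bar q=\int q\,d\gamma>0$. Draw $\xi$ from the measure $(q/\bar q)\gamma$. Then draw $a$ uniformly from a measurable choice of $q(\xi)$ separated points.

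For large $n$, the projections of these points are at least $r/2$ apart. Given $\xi$, nearest-point decoding then recovers $a$ from $\varepsilon P_na+\delta\zeta'$ with error probability at most $m\exp(-\varepsilon^2r^2/(32\delta^2))$. As $I_n$ is the corresponding conditional mutual information, Fano's inequality gives
$$I_n\ge\mathbb E\log q-\omega_m(\varepsilon r/\delta),\tag{8}$$
with a function $\omega_m$ that depends only on $m$.

Let $\phi_\sigma$ be the density of $N(0,\sigma^2I_n)$, and let $W_n=W(t_*P_nM'/\sigma)$. By (4), the function $y\mapsto W_n^{-1}\sup_{a\in M'}\phi_\sigma(y-t_*P_na)$ is a probability density. Gibbs' inequality therefore yields
$$\begin{aligned}\mathcal H(P_n(\xi+t_*a)+\delta\zeta)&\le\log W_n-\mathbb E\log\phi_\sigma(P_n\xi+\delta\zeta)\\&=\log W_n+\mathcal H(P_n\xi+\delta\zeta)+D(P_n\xi+\delta\zeta\,\|\,\phi_\sigma).\end{aligned}$$
By data processing, the last term is at most $D(\xi\|\gamma)=\mathbb E\log q-\log\bar q$. Combine this with Lemma 3.1 and (8). The terms $\mathbb E\log q$ cancel, and letting $n\to\infty$ gives the result. □

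**Theorem 3.3.** *Under Assumptions 2.1 and 2.2,*
$$\int\#\mathcal S(\xi)\,d\gamma(\xi)\le W(2L\,T\mathcal F)\le\exp\Big(2L\,\mathbb E\sup_{x\in\mathcal F}\langle b,x\rangle\Big)<\infty.$$

*Proof.* Apply Lemma 3.2 to $\mathcal R_0$. Letting first $\delta\to0$ and then $\varepsilon\to0$ gives $\int q\,d\gamma\le W(2M)$. As $r\downarrow0$ and $m\uparrow\infty$, the function $q$ increases to $\#\mathcal S$ by Lemma 2.3. The second inequality is (4). □

## 4 Regularity of Normalized Equilibria

Finiteness alone gives no error bound. We now show that, almost surely, $f_\xi$ has an invertible Fréchet derivative at each of its zeros.

### 4.1 Differentiability of the Resolvent

Lipschitz maps between separable Hilbert spaces have many points of Gâteaux differentiability [17], but they may be nowhere Fréchet differentiable. Property (5) and the smallness of $M$ exclude this behavior.

**Lemma 4.1.** *For $\gamma$-almost every $z$, there is a Hilbert-Schmidt operator $A(z)$ on $\ell^2$ such that*
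$$J(z+h)=J(z)+A(z)h+o(|h|)\quad\text{as }h\to0\text{ in }\ell^2.$$

*Proof.* The map $J$ is Lipschitz on coordinate lines. Hence the partial derivatives $\partial_iJ$ exist almost everywhere with respect to every product of nondegenerate Gaussians that is concentrated on $E$. By (5), $|\partial_iJ|^2\le\partial_iJ_i$. Let $A$ be the matrix with columns $\partial_iJ$, and put $\tau=\sum_i\partial_iJ_i$. Then $\|A\|_{HS}^2\le\tau$.

Let $\tau_n$ be the $n$-th partial sum of $\tau$. Gaussian integration by parts gives
$$\mathbb E\tau_n=\mathbb E(P_nz,J(z)),\qquad\mathbb E\big[\tau_n-(P_nz,J(z))\big]^2=\mathbb E|P_nJ|^2+\mathbb E\sum_{i,j\le n}\partial_iJ_j\,\partial_jJ_i.$$
The double sum is at most $\tau_n$, and $|(P_nz,J(z))|\le p(P_nz)$. By monotone convergence, $\tau\in L^2(\gamma)$.

For $s\in\{2^{-j}:j\ge1\}$ and $\zeta\sim\gamma$, put $z_s=\sqrt{1-s^2}\,z+s\zeta$. From now on, expectations refer to $\zeta$. Stein's maximal theorem [22, Ch. III], applied to the Ornstein-Uhlenbeck semigroup, shows that $\mathbb Eu(z_s)\to u(z)$ almost everywhere as $s\to0$, for every $u\in L^{4/3}(\gamma)$. Apply this to $|\tau-\tau_0|^{3/2}$ and $\|A-A_0\|_{HS}^{3/2}$, with $\tau_0$ and $A_0$ in countable dense sets. For almost every $z$, we obtain
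$$\mathbb E|\tau(z_s)-\tau(z)|^{3/2}+\mathbb E\|A(z_s)-A(z)\|_{HS}^{3/2}\to0.$$

Fix such a $z$ and a number $R>0$. For $|h|\le Rs$, the law of $z_s+h$ has a density with respect to that of $z_s$ whose $L^3$-norm is at most $e^{R^2}$. By Hölder's inequality,
$$\mathbb E\tau(z_s+h)\to\tau(z),\qquad\mathbb E\|A(z_s+h)-A(z)\|_{HS}\to0,\tag{9}$$
uniformly in $|h|\le Rs$.

Put $J_s(h)=\mathbb EJ(z_s+h)$. On each coordinate subspace $\mathbb R^n$, this map has the derivative $\mathbb EA(z_s+h)$. So (9) implies
$$|J_s(h)-J_s(0)-A(z)h|\le o(1)\,|h|\quad\text{for }|h|\le Rs,\tag{10}$$
first for finitely supported $h$ and then, by continuity, for all $h$.

Next apply (5) to $z_s+h$ and $z+h$. Since $\mathbb E(\zeta,J(z+h))=0$, another integration by parts gives
$$\begin{aligned}|J_s(h)-J(z+h)|^2&\le s\,\mathbb E(\zeta,J(z_s+h))+2s^2p(z)\\&=s^2\big(\mathbb E\tau(z_s+h)+2p(z)\big).\end{aligned}\tag{11}$$
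For small $h\ne0$, choose $s$ with $Rs/2<|h|\le Rs$. Using (9), (10), and (11) at both $h$ and $0$, we find
$$\limsup_{h\to0}\frac{|J(z+h)-J(z)-A(z)h|}{|h|}\le\frac4R\sqrt{\tau(z)+2p(z)}.$$
As $R$ was arbitrary, the proof is complete. □

### 4.2 Oddness and the Error Bound

We need differentiability at the points $\xi+2a$, where $a$ depends on $\xi$. The next lemma shows that these points avoid null sets.

**Lemma 4.2.** *Let $Z\subseteq E$ be a Borel set with $\gamma(Z)=0$. For almost every $\xi$, no zero $a$ of $f_\xi$ satisfies $\xi+2a\in Z$.*

*Proof.* Otherwise, draw $\xi$ from $\gamma$ conditioned on the exceptional set, and select a zero $a$ with $z=\xi+2a\in Z$. Lemma 3.1 with $\eta=\varepsilon=0$ gives $\mathcal H(P_nz+\delta\zeta)\ge\mathcal H(P_n\xi+\delta\zeta)-o(1)$. With $\sigma^2=1+\delta^2$, it follows that
$$D(P_nz+\delta\zeta\,\|\,\phi_\sigma)\le D(\xi\|\gamma)+\frac{\mathbb E(|P_nz|^2-|P_n\xi|^2)}{2\sigma^2}+o(1)\le c+o(1).$$
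The constant $c$ does not depend on $n$ or $\delta$, because $|P_nz|^2-|P_n\xi|^2\le4p(P_n\xi)+4|a|^2$.

The left side increases with $n$, so it is at most $c$ for every $n$. Letting $\delta\to0$, lower semicontinuity of relative entropy gives $D(P_nz\|\phi_1)\le c$. The supremum over $n$ is $D(z\|\gamma)$. Thus the law of $z$ is absolutely continuous with respect to $\gamma$, which contradicts $z\in Z$. □

**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold. For $\gamma$-almost every $\xi$, the number of normalized equilibria is finite and odd, and there is a constant $c(\xi)$ such that*
$$\min_{\bar x\in\mathcal S(\xi)}\big[\,|T(x-\bar x)|^2+\kappa\|x-\bar x\|^2\big]\le c(\xi)\,\Gamma_\xi(x)\quad\text{for all }x\in\mathcal F.\tag{12}$$

*Proof.* By Theorem 3.3 and Lemmas 4.1 and 4.2, for almost every $\xi$ the map $f_\xi$ has finitely many zeros, and at each zero $a$ it has the Fréchet derivative $I-2A(\xi+2a)$. Call such a $\xi$ *degenerate* if one of these derivatives is not invertible. We first show that the degenerate $\xi$ form a null set.

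For $\delta>0$, let
$$\mathcal R_\delta=\{(\xi,2a):a=J(\xi+2a+h)\text{ for some }|h|\le\delta\}.$$
For two of its elements, (5) gives
$$(\Delta\xi,\Delta a)\ge-|\Delta a|^2-2\delta|\Delta a|\ge-2|\Delta a|^2-\delta^2.$$
Hence $\mathcal R_\delta$ is a $\delta^2$-relation. Given $m$, choose $R$ with $\omega_m(R)\le1$. Apply Lemma 3.2 with $\varepsilon=1$ and $r=R\delta$. The resulting counting functions satisfy $\int q_\delta\,d\gamma\le c_0$, where $c_0$ does not depend on $m$ or $\delta$.

Let $\xi$ be degenerate at the zero $a$, and put $z=\xi+2a$. By the Fredholm alternative, $2A(z)v=v$ for a unit vector $v$. For $j=1,\dots,m$, the points $a_j=J(z+2Rj\delta v)$ satisfy
$$2a_j=2a+2Rj\delta v+o(\delta).$$
Thus $z+2Rj\delta v=\xi+2a_j+o(\delta)$. For small $\delta$, the pairs $(\xi,2a_j)$ therefore lie in $\mathcal R_\delta$, and the points $2a_j$ are at least $R\delta$ apart. So $q_\delta(\xi)=m$ for all small $\delta$. By Fatou's lemma along $\delta=1/k$, the degenerate $\xi$ lie in a set of measure at most $c_0/m$. Since $m$ was arbitrary, they form a null set.

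Now let $\xi$ be nondegenerate. The map $I-f_\xi$ is continuous with values in the compact set $M$, so $f_\xi$ has Leray-Schauder degree one on large balls. Each zero has index $\pm1$. Hence the number of zeros is odd.

The invertibility of the derivatives gives $\operatorname{dist}(a,f_\xi^{-1}(0))\le c|f_\xi(a)|$ near the zeros. By compactness, this estimate holds on all of $M$. Together with (6), it yields for each $x\in\mathcal F$ an $\bar x\in\mathcal S(\xi)$ with $|T(x-\bar x)|^2\le c\,\Gamma_\xi(x)$. Finally, Assumption 2.2 gives $\kappa\|x-\bar x\|^2\le\Gamma_\xi(x)+L|T(x-\bar x)|^2$. □

Theorems 3.3 and 4.3 also show that uniqueness fails with probability at most $(W(2M)-1)/2$.

## 5 Sharpness

We state the examples as variational inequalities. By Section 2.1, they are also two-player jointly convex games.

### 5.1 Optimality of the Wills Functional

**Theorem 5.1.** *Let $\mathcal F\subseteq\mathbb R^n$ be a convex body, $T=I$ and $L=1$. Consider (3) for all Lipschitz maps $F$ such that $F+I$ is monotone. Then*
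$$\sup_F\int\#\mathcal S\,d\gamma=W(2\mathcal F)=\sum_{j=0}^n(2/\pi)^{j/2}V_j(\mathcal F).$$

*Proof.* Only the lower bound remains to be shown. Choose a convex body $\mathcal F'\subseteq\operatorname{int}\mathcal F$ and a cube $U$. Let $\Pi$ be the projection onto $2\mathcal F'$. Then $\Phi_0=I-\Pi$ is nonexpansive.

By Brehm's theorem [4], every nonexpansive map from a finite subset of $\mathbb R^n$ into $\mathbb R^n$ extends to a continuous piecewise isometry of $\mathbb R^n$. Apply this to $\Phi_0$ on a fine net in $U$, and multiply the extension by a number $\vartheta<1$ close to one. This gives a $\vartheta$-Lipschitz map $\Phi$ with $|\det\Phi'|=\vartheta^n$ almost everywhere, as close to $\Phi_0$ on $U$ as we wish.

The map $G=(I-\Phi)/2$ is a bi-Lipschitz bijection of $\mathbb R^n$. On $U$ it is close to $\Pi/2$, so $G(U)\subseteq\mathcal F$. Put $F=\Phi\circ G^{-1}$. For $x=G(z)$ and $x'=G(z')$,
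$$(\Delta F+\Delta x,\Delta x)=\tfrac14(|\Delta z|^2-|\Delta\Phi|^2)\ge0,$$
so $F+I$ is monotone.

Distinct points $z\in U$ with $\Phi(z)=\xi$ give distinct solutions $G(z)$. By the area formula,
$$\int\#\mathcal S\,d\gamma\ge\vartheta^n\int_U\phi_1(\Phi(z))\,dz.$$
Let $\vartheta\to1$ and $\Phi\to\Phi_0$, then $U\uparrow\mathbb R^n$ and $\mathcal F'\to\mathcal F$. By (4), the right side tends to $W(2\mathcal F)$. □

### 5.2 The Trace Class Threshold

In Hilbert spaces, Gaussian covariances are of trace class. The next result shows that this restriction cannot be removed by using other measures. Condition (b) expresses prevalence in the sense of [11].

**Theorem 5.2.** *Let $X$ be a separable Hilbert space, and let $B$ be a bounded self-adjoint operator whose negative part $B_-$ is compact. The following are equivalent.*

*(a) $B_-$ is of trace class.*

*(b) For every nonempty bounded closed convex set $\mathcal F$, there is a Borel probability measure $\mu$ on $X$ with the following property. For every $f\in X$ and $\mu$-almost every $b$, the variational inequality for $x\mapsto Bx-f-b$ on $\mathcal F$ has finitely many solutions.*

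*Proof.* Assume (a). Choose an injective trace class operator $\Sigma\ge B_-$ and an orthonormal basis $(e_i)$. Theorem 3.3 applies to (3) with $\varphi_i=\Sigma^{1/2}e_i$, $L=1$ and $\kappa=0$. This gives (b).

Now let $Be_i=-\lambda_ie_i$ with orthonormal $e_i$, $\lambda_i>0$ and $\sum\lambda_i=\infty$. Since $(\lambda_i^{2/3})\notin\ell^{3/2}$, there is a positive sequence $(r_i)\in\ell^2$ such that $d_i=\lambda_ir_i$ satisfies $\sum d_i^{2/3}=\infty$. Take
$$\mathcal F=\Big\{\sum_i x_ie_i:|x_i|\le r_i\Big\}.$$
The problem splits into scalar ones. If $|f_i+b_i|<d_i$, then both $x_i=r_i$ and $x_i=-r_i$ solve the $i$-th problem. If this happens for infinitely many $i$, there are uncountably many solutions.

Let $\mu$ be any Borel probability measure. After conditioning on a ball, we may assume that it has bounded support. Then the numbers $s_i^2=d_i^2+\int b_i^2\,d\mu$ are summable. Hölder's inequality,
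$$\sum d_i^{2/3}\le\Big(\sum d_i/s_i\Big)^{2/3}\Big(\sum s_i^2\Big)^{1/3},$$
shows that $\sum d_i/s_i=\infty$.

Since $\mu(|b_i|\le2s_i)\ge3/4$, the series $\sum(d_i/s_i)\mathbf 1_{\{|b_i|\le2s_i\}}$ diverges on a set of positive measure. Otherwise it would be bounded on a set of measure at least $1/2$, and integration over that set would give a contradiction.

Choose the $f_i$ independently and uniformly in $[-3s_i,3s_i]$, so that $f=\sum f_ie_i\in X$. If $|b_i|\le2s_i$, then $|f_i+b_i|<d_i$ with probability $d_i/(3s_i)$. By the Borel-Cantelli lemma and Fubini's theorem, some $f$ gives uncountably many solutions for a set of $b$ of positive $\mu$-measure. Hence (b) fails. □

## 6 The Multiplier-Penalty Method

We recall the setting of [12]. Let $\mathcal F=\{x\in C:g(x)\in K\}$, where $C$ is closed and convex, $K$ is a closed convex cone in a Banach space $Y$, and $g$ is continuously differentiable and concave with respect to $K$. The space $Y$ is continuously embedded in a Hilbert space $H$, and $K=Y\cap K_H$ for a closed convex cone $K_H$ with polar $K_H^\circ$. Each $\theta_\nu$ is differentiable in $x^\nu$.

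In step $k$, the method picks $w_k$ from a fixed bounded subset of $K_H^\circ$. It then computes $x_{k+1}\in C$ and $\lambda_{k+1}=P_{K_H^\circ}(w_k+\rho_kg(x_{k+1}))$ such that
$$\langle F(x_{k+1})-b+g'(x_{k+1})^*\lambda_{k+1}-\varepsilon_k,\,y-x_{k+1}\rangle\ge0\quad\text{for all }y\in C,\tag{13}$$
where $\varepsilon_k\to0$ in $X^*$. Put $v_k=\|\lambda_{k+1}-w_k\|_H/\rho_k$. The penalty $\rho_k$ is multiplied by a fixed factor larger than one unless $v_k$ has decreased by a fixed factor smaller than one. In particular,
$$m_k:=\min\{1/\rho_k,\,v_k\}\to0.$$

Moreau's decomposition gives $(\lambda_{k+1},g(x_{k+1}))_H=(\lambda_{k+1},\lambda_{k+1}-w_k)_H/\rho_k$. This quantity is bounded below both by $-\|w_k\|_H^2/(4\rho_k)$ and by $-\|w_k\|_Hv_k$. The decomposition also shows that $g(x_{k+1})-(\lambda_{k+1}-w_k)/\rho_k\in K_H$. Therefore
$$-(\lambda_{k+1},g(x_{k+1}))_H\le c\,m_k,\qquad\operatorname{dist}_H(g(x_{k+1}),K_H)\le v_k.\tag{14}$$

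**Theorem 6.1.** *Let Assumptions 2.1 and 2.2 hold for (2) or (3). Suppose that $C$ is bounded, that $\Psi(\cdot,y)$ is Lipschitz on $C$ uniformly in $y\in\mathcal F$, and that $g(\hat x)\in\operatorname{int}K$ for some $\hat x\in C$. Then, for almost every $\xi$, every run of the method satisfies*
$$\min_{\bar x\in\mathcal S(\xi)}\big[\,|T(x_{k+1}-\bar x)|^2+\kappa\|x_{k+1}-\bar x\|^2\big]\le c\big[m_k+\|\varepsilon_k\|+\operatorname{dist}_Y(g(x_{k+1}),K)\big]$$
*with $c$ independent of $k$.*

*Proof.* Write $x=x_{k+1}$, $\lambda=\lambda_{k+1}$ and $\delta=\operatorname{dist}_Y(g(x),K)$. The function $(\lambda,g(\cdot))_H$ is convex. By (13) and (14), every $y\in C$ satisfies
$$\Psi_\xi(x,y)\le\langle F(x)-b,x-y\rangle\le(\lambda,g(y))_H+c(m_k+\|\varepsilon_k\|).\tag{15}$$
For $y\in\mathcal F$, the term $(\lambda,g(y))_H$ is nonpositive.

Choose $r>0$ such that $K$ contains the closed ball of radius $2r$ around $g(\hat x)$, and put $t=\delta/(\delta+r)$. Then $(1-t)g(x)+tg(\hat x)\in K$. By concavity, $\tilde x=(1-t)x+t\hat x$ lies in $\mathcal F$. Moreover $\|\tilde x-x\|\le c\min\{\delta,1\}$. The Lipschitz property and (15) give $\Gamma_\xi(\tilde x)\le c(m_k+\|\varepsilon_k\|+\delta)$. It remains to apply (12) to $\tilde x$. □

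## 7 Applications

Let $\Omega\subseteq\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain that is convex or of class $C^{1,1}$. Let $S$ be the solution operator of the Poisson equation with zero boundary values. It maps $L^2(\Omega)$ boundedly into $H^2(\Omega)\subseteq C(\bar\Omega)$ and is Hilbert-Schmidt on $L^2(\Omega)$.

Player $\nu$ chooses $u^\nu\in X_\nu=L^2(\Omega_\nu)$, where $\Omega_\nu\subseteq\Omega$, between two given bounded functions. These bounds define $C$. Extend the controls by zero, and put $y_\nu=Su^\nu$ and $y=\sum_\nu y_\nu$. The costs and the shared constraint are
$$\theta_\nu(u)=\frac12\int_\Omega c_\nu(y-y_d^\nu)^2\,dx+\frac{\alpha_\nu}2\|u^\nu\|_{L^2}^2,\qquad y\ge\psi\ \text{ in }\bar\Omega.$$
Here $y_d^\nu\in L^2(\Omega)$, $\alpha_\nu\ge0$, and the weights are measurable with $0\le c_\nu\le1$. We assume that $\psi\in C(\bar\Omega)\cap C^2(\Omega)$, and that some $\hat u\in C$ has a state $\hat y>\psi$ on $\bar\Omega$. The method is applied with $Y=C(\bar\Omega)$ and $H=L^2(\Omega)$.

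The game in [12, Sec. 6.1] has $c_\nu=1$ and $\alpha_\nu>0$, which makes it strongly monotone. For general weights, monotonicity can fail. Let $(e_i)$ be an orthonormal basis of $L^2(\Omega)^N$.

**Theorem 7.1.** *In the above setting, let $0<\beta<1/(d+2)$.*

*(a) Let all $\alpha_\nu$ be positive. Replace $y_d$ by $y_d+\sum_i\sigma_i\xi_ie_i$, where $\sigma_i>0$ and $\sum\sigma_i^2<\infty$. Almost surely, the number of normalized equilibria is finite and odd, and*
$$\min_{\bar u\in\mathcal S(\xi)}\|u_{k+1}-\bar u\|_{L^2}\le c\,(m_k^\beta+\|\varepsilon_k\|^{1/2}).$$

*(b) Let $\alpha_\nu\ge0$ be arbitrary, let $\sigma>0$, and define $b$ by $\langle\varphi_i,u\rangle=\sigma\,(e_i,(y_\nu)_\nu)_{L^2}$. Almost surely, the number of normalized equilibria is finite and odd, and*
$$\min_{\bar u\in\mathcal S(\xi)}\sum_\nu\|S(u^\nu_{k+1}-\bar u^\nu)\|_{L^2}\le c\,(m_k^\beta+\|\varepsilon_k\|^{1/2}).$$
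*With $R=\sup_{u\in C}\|u\|$, the expected number of normalized equilibria is at most $\exp(2N^{3/2}R\|S\|_{HS}/\sigma)$, independently of $\alpha$, $\psi$ and $y_d$.*

*Proof.* We use (3). Assumption 2.1 follows from the compactness of $S$, and $\Psi$ is Lipschitz on bounded sets. For two controls $u,u'$,
$$\Psi(u,u')+\Psi(u',u)=\sum_\nu\alpha_\nu\|\Delta u^\nu\|^2+\sum_\nu\int_\Omega c_\nu\,\Delta y_\nu\,\Delta y\,dx,\tag{16}$$
where $\Delta$ again denotes differences.

In case (a), let $\Lambda u=(c_\nu y_\nu)_\nu$. Up to terms that do not depend on a player's own control, the perturbation has the form (1) with $\langle\varphi_i,u\rangle=\sigma_i(e_i,\Lambda u)_{L^2}$. The last sum in (16) is at least $-c\|\Lambda\Delta u\|\|\Delta u\|$. Since $\Lambda$ is compact, truncating the basis expansion gives
$$\|\Lambda\Delta u\|\le\epsilon\|\Delta u\|+c_\epsilon|T\Delta u|\quad\text{for every }\epsilon>0.$$
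By Young's inequality, Assumption 2.2 holds with $\kappa=\frac12\min_\nu\alpha_\nu$.

In case (b), $\sum\|\varphi_i\|^2\le\sigma^2N\|S\|_{HS}^2$, so $\gamma(E)=1$. The operator $T$ is injective, and $|Tu|^2=\sigma^2\sum_\nu\|y_\nu\|^2$. By (16), Assumption 2.2 holds with $\kappa=0$ and $L=N/\sigma^2$. The bound on the expectation follows from Theorem 3.3 and $\mathbb E\|b\|\le\sigma\sqrt N\|S\|_{HS}$.

In view of Theorems 4.3 and 6.1, it remains to estimate the violation $e=\psi-y$ at $u_{k+1}$. We use the interpolation argument of Hintermüller, Schiela and Wollner [27]. Inserting $\hat u$ into (15) shows that $\lambda_{k+1}$ is bounded in $L^1(\Omega)$. Since $w_k\le0$, we have $|\lambda_{k+1}|\ge\rho_ke_+$. Together with (14), this gives $\|e_+\|_{L^1}\le c\,m_k$.

The admissible states are equicontinuous, and $\psi<0$ on $\partial\Omega$. Hence $e<0$ outside a fixed compact subset of $\Omega$. Near this subset, $e$ is bounded in $C^{1,s-1}$ for every $s\in(1,2)$, because the controls are uniformly bounded. At a positive maximum $x_0$ the gradient of $e$ vanishes, so $e(x)\ge e(x_0)-c|x-x_0|^s$ on a ball of fixed radius. Integration gives
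$$\|e_+\|_\infty^{1+d/s}\le c\,\|e_+\|_{L^1}\le c\,m_k.$$
Choosing $s$ with $s/(s+d)\ge2\beta$ completes the proof. □

## 8 Final Remarks

Under Assumptions 2.1 and 2.2, almost every instance of a jointly convex game has finitely many normalized equilibria and a square-root error bound. The expected number of equilibria is controlled only by the size of the feasible set and the defect of monotonicity, both measured against the perturbation.

The results have three limitations. They concern almost all data and say nothing about a prescribed instance. The constant in (12) depends on the datum, and we have not estimated its distribution. Finally, they count normalized equilibria only; the set of all generalized Nash equilibria is often a continuum, already in finite dimensions [7].
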